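# The Optimal Exponent for Fixed Node Integration in the Control Reduced Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The control reduced interior point method eliminates the control, but still has to integrate it numerically. We determine, up to an arbitrarily small loss in the exponent, how many evaluations this takes with a stable linear integration scheme chosen independently of the desired state. The setting is a box constrained linear elliptic problem on a smooth domain in dimension $d=2,3$, with quasi-uniform finite elements of degree $p=2,3$. The desired state is Hölder continuous and in $H^{p-1}$, and the dual variable crosses the switching levels transversally. To retain order $h^{p+1}$ for the control in $L^2$ and order $h^p$ for the dual variable in $H^1$, at least $c\,h^{-2d(p+1)/(d+3)}$ nodes are needed in the worst case, for every barrier parameter $\mu\in[0,1]$. A randomly warped lattice attains this exponent up to any $\varepsilon>0$. With only $\mathcal O(h^{-d})$ nodes and small $\mu$, it gives the control with order $5/2-\varepsilon$ in two dimensions and $3-\varepsilon$ in three.

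**AMS MSC 2020:** 49M25, 65N15, 65D32, 90C51

**Keywords:** interior point methods in function space, optimal control, numerical integration, lower bounds

## 1 Introduction

Optimal controls subject to pointwise bounds have kinks along surfaces that are unknown in advance. These kinks limit the accuracy of discretizations on a mesh of width $h$. Second order can be reached by the postprocessing of Meyer and Rösch [12], or by expressing the control through the dual variable, as proposed by Hinze [7]. Weiser, Gänzler, and Schiela [19] combined the second idea with a primal interior point method.

The eliminated control enters the discrete state equation through an integral. In [19, §4.2] it is interpolated on a subgrid of width $\tilde h\sim h^p$. For quadratic elements this takes $h^{-2d}$ evaluations, and the control error is proved to be $\mathcal O(h^2)$. Remarks 4.6 and 4.7 of [19] indicate two improvements. The order can be raised to $h^{p+1-\varepsilon}$ under strict complementarity, using more accurate integration and the central path estimates of [15]. The effort can be reduced by adaptive integration.

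Other approaches to higher order use the position of the kink. Sevilla and Wachsmuth [16] integrate over the cut elements, and Rösch and Wachsmuth [14] combine mass lumping with local refinement to reach orders up to four. For $\mathcal O(h^{-d})$ control values at positions independent of the solution, we know of no order above two, and of no lower bound covering all choices of nodes.

We show that for stable linear schemes with $N$ fixed nodes, and for transversal problems, the decisive quantity is
$$N^{-(d+3)/(2d)}.$$
Theorem 3.3 gives the lower bound, which the smoothing effect of the barrier cannot circumvent. Theorem 5.1 gives the upper bound up to a factor $N^\varepsilon$. For quadratic elements in the plane, full order takes about $h^{-12/5}$ nodes, so it is out of reach for $\mathcal O(h^{-2})$ fixed nodes. In three dimensions, $\mathcal O(h^{-3})$ fixed nodes already give order $3-\varepsilon$, whereas a Cartesian subgrid needs $h^{-9/2}$ nodes for order three.

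The exponent is known from the approximation of zonoids by zonotopes, which amounts to integrating the functions $|\theta\cdot x|$ over a sphere. There the lower bound is due to Bourgain, Lindenstrauss, and Milman [4], and the upper bounds to Bourgain and Lindenstrauss [3], Matoušek [11], and Siegel [17]. For the limits of nonadaptive integration with unknown singularities in one variable, see [13].

Two further steps are needed here. First, an integration error must be shown to survive in the nonlinear discrete system, although the control reveals little about the dual variable on the active set. Second, flat kinks form a finite dimensional family, whereas switching surfaces range over a ball of $C^{2,\gamma}$. We construct one deformation of the cubic lattice whose layers are rarely tangent to any such surface.

Section 2 introduces the discrete problem and the admissible integration schemes. The lower bound is proved in Section 3, and the warped lattice is constructed in Section 4. Section 5 derives the error estimate and compares the node counts.

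## 2 Elimination and integration of the control

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected domain with smooth boundary. Let $L$ be a symmetric, uniformly elliptic second order operator in divergence form, with smooth coefficients and nonnegative zero order term. Its Dirichlet solution operator is $S$. For fixed $\alpha>0$ consider
$$\min_{y\in H^1_0,\ u\in L^2}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1. \tag{1}$$
Norms and inner products without subscript are those of $L^2(\Omega)$. We fix $p\in\{2,3\}$ and $\gamma\in(0,1)$, and put
$$\beta=\frac{d+3}2.$$
Constants hidden in $\lesssim$ and $\sim$ may depend on $\Omega,L,\alpha,\gamma$, on the mesh regularity, and on the parameters $M,\Lambda,\varepsilon$ below. They do not depend on $h$, $\mu$, or the number of nodes.

The solution of (1) is characterized by
$$y=Su,\qquad \lambda=S(y_d-y),\qquad u=U_0(\lambda):=\max(-1,\min(\lambda/\alpha,1)).$$
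For $\mu>0$, the method of [19] replaces $U_0(s)$ by the unique root $U=U_\mu(s)\in(-1,1)$ of
$$\alpha U-\frac\mu{1+U}+\frac\mu{1-U}=s. \tag{2}$$

**Lemma 2.1.** *For $0\le\mu\le1$, the function $U_\mu$ is odd, nondecreasing, and Lipschitz with constant $1/\alpha$, and $U_\mu'\gtrsim1$ on $(-\alpha,\alpha)$. For $\mu>0$,*
$$|U_\mu(s)-U_0(s)|\le\min\Big(\sqrt{\mu/\alpha},\ \frac{\mu}{||s|-\alpha|}\Big), \tag{3}$$
$$U_\mu'\le\frac{1-U_\mu}{\sqrt{\alpha\mu}}\ \text{ on }\mathbb R,\qquad U_\mu'(s)\le\frac\mu{(s-\alpha)^2}\ \text{ for }s>\alpha. \tag{4}$$

*Proof.* The case $\mu=0$ is clear. For $\mu>0$ put $D=1-U$. Differentiating (2) gives $1/U'=\alpha+\mu/(1+U)^2+\mu/D^2$. Hence
$$0<U'\le\min\big(1/\alpha,\ D^2/\mu,\ D/\sqrt{\alpha\mu}\big).$$
Let $s\ge0$, so that $U\ge0$, and put $E=U_0-U$. For $s\ge\alpha$ we have $E=D$ and $\mu/D\ge\alpha D+s-\alpha$. For $s\le\alpha$ we have $0\le\alpha E\le\mu/D$ and $\alpha D=\alpha E+\alpha-s$. In both cases $E(\alpha E+|s-\alpha|)\le\mu$. This proves (3) and then (4).

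For $0\le s\le\alpha$, equation (2) also gives $\mu\le\alpha D^2+\mu D$. Thus $D\ge1/2$ or $D^2\ge\mu/(2\alpha)$, and either alternative bounds $1/U'$. ∎

The data class $\mathcal D(M)$ consists of all $y_d$ for which
$$\|y_d\|_{H^{p-1}}+\|y_d\|_{C^{0,\gamma}(\bar\Omega)}\le M,\qquad \big||\lambda|-\alpha\big|+|\nabla\lambda|\ge1/M\ \text{ in }\Omega .$$
The second condition, transversality, is a strong form of strict complementarity.

**Lemma 2.2.** *Uniformly for $y_d\in\mathcal D(M)$, the dual variable $\lambda$ is bounded in $H^{p+1}\cap C^{2,\gamma}(\bar\Omega)$. The sets $\{\lambda=\pm\alpha\}$ are $C^{2,\gamma}$ hypersurfaces, possibly empty, at distance $\gtrsim1$ from each other and from $\partial\Omega$. Moreover,*
$$\operatorname{meas}\{||\lambda|-\alpha|\le s\}\lesssim s,\qquad \|U_\mu(\lambda)-u\|\lesssim\mu^{3/4}. \tag{5}$$

*Proof.* Starting from $|u|\le1$, elliptic regularity [6] bounds in turn $y$ and $\lambda$ in $H^2$, $u$ in $H^1$, and $y$ in $H^3\subset C^1(\bar\Omega)$. Sobolev and Schauder estimates then bound $\lambda$. The statements on level sets follow from transversality and the implicit function theorem. By (3), the square of the last norm is $\lesssim\int_0^\infty\mu^2(s+\sqrt\mu)^{-2}ds=\mu^{3/2}$. ∎

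Let $V_h\subset H^1_0$, $h\le1$, be Lagrange spaces of degree $p$ on shape regular quasi-uniform partitions of $\Omega$ into closed elements $T$, curved at the boundary. Let $S_h$ be the Galerkin solution operator. We assume the standard local interpolation and inverse estimates [2, 5]. They give
$$\|(S-S_h)z\|\lesssim h^{m+2}\|z\|_{H^m},\qquad 0\le m\le p-1. \tag{6}$$
With $|f|_h^2=\sum_T|T|\max_T|f|^2$, they also give
$$|v-v_h|_h+h\|v-v_h\|_{H^1}\lesssim\|v-v_h\|+h^{p+1}\|v\|_{H^{p+1}} \tag{7}$$
for $v\in H^{p+1}\cap H^1_0$ and $v_h\in V_h$. Writing $R=S-S_h$, we have $SS-S_hS_h=RS+(RS)^*-R^2$. Hence (6) implies
$$\|(SS-S_hS_h)z\|\lesssim h^{p+1}\|z\|. \tag{8}$$

An *integration scheme with $N$ nodes* is a map $P:C(\bar\Omega)\to V_h^*$ of the form
$$\langle Pf,\phi\rangle=\sum_{j=1}^Nf(x_j)\,\ell_j(\phi),\qquad x_j\in\bar\Omega,\quad \ell_j\in V_h^*.$$
It may depend on $\Omega,L,\alpha,V_h$, and $\mu$, but not on $y_d$. It is *$\Lambda$-stable* if
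$$\sum_{x_j\in T}|\ell_j(\phi)|\le\Lambda|T|\,\|\phi\|_{L^\infty}\quad\text{for all }T\text{ and all }\phi\in V_h .$$
This covers the subgrid interpolation of [19] and its analogues of any fixed degree. It also covers cubature rules $\ell_j(\phi)=w_j\phi(x_j)$ with weights of either sign and $\sum_{x_j\in T}|w_j|\le\Lambda|T|$.

The discrete problem reads
$$y_h=S_hPu_h,\qquad\lambda_h=S_h(y_d-y_h),\qquad u_h=U_\mu(\lambda_h). \tag{9}$$
It has a solution by Brouwer's theorem. We measure the distance of a solution from that of (1) by
$$\mathrm{err}=\|u_h-u\|+h\|\lambda_h-\lambda\|_{H^1}.$$
Thus $\mathrm{err}\lesssim h^{p+1}$ means that the control has full order and that $\lambda_h$ keeps the $H^1$ order of [19, Cor. 4.5].

We will use the following duality relation twice. If $f$ is continuous and $\hat\lambda=S_h(y_d-S_hPf)$, then symmetry of $S$ and $S_h$, together with (6) applied to $y_d$, gives
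$$(\hat\lambda-\lambda,z)=(u,SSz)-\langle Pf,S_hS_hz\rangle+\mathcal O(h^{p+1}\|z\|). \tag{10}$$

## 3 A lower bound

We construct a finite dimensional family of problems on which no scheme is uniformly accurate. Let $B_r$ be the open ball of radius $r$ about $0$. After a translation, fix $r\le\alpha/8$ with $B_{7r}\subset\Omega$. Choose smooth functions $\chi,\kappa,\Theta$ as follows:

- $\chi\in C_c^\infty(B_r)$, with $0\le\chi\le1$ and $\chi=1$ on $B_{r/2}$;
- $\kappa$ is convex, vanishes on $B_{4r}$, and satisfies $\kappa(x)\ge\alpha+2r+|x|$ for $|x|\ge5r$;
- $\Theta$ is nondecreasing, with $\Theta(s)=0$ for $s\le0$ and $\Theta(s)=s$ for $s\ge\alpha/2$.

Fix $a_0\in(0,r]$ with $a_0|\nabla\chi|\le1/2$. For $|\theta|=1$, $|t|\le2r$, and $|a|\le a_0$ define the *test problems*
$$\lambda=\lambda_{\theta,t,a}=\Theta(\alpha+\theta\cdot x-t-\kappa+a\chi),\qquad y_d=L\lambda+SU_0(\lambda).$$
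By construction, $\lambda$ is the optimal dual variable. It is nonnegative, vanishes outside $B_{5r}$, and satisfies
$$\lambda=\alpha+\theta\cdot x-t+a\chi\quad\text{in }B_r. \tag{11}$$

The value $\alpha$ is regular for $\lambda$. Inside $B_r$ we have $|\nabla\lambda|\ge1/2$. Outside $B_r$ we use that $\theta\cdot x-t-\kappa$ is concave and positive at $4r\theta$, so none of its zeros is critical. By compactness of the parameter set, all test problems lie in one class $\mathcal D(M_0)$.

The flow of $\nabla\lambda/|\nabla\lambda|^2$ provides coordinates $(x',s)\in\Gamma\times(-s_0,s_0)$ near $\Gamma=\{\lambda=\alpha\}$, where $s=\lambda-\alpha$ and $s_0\le\alpha/2$. The number $s_0$, the Jacobian, and the area of $\Gamma$ are all $\sim1$, uniformly in the family.

### 3.1 From discretization error to integration error

Fix a smooth $z\ge0$, $z\ne0$, with compact support in $B_{7r}\setminus\bar B_{5r}$. Then $\psi=SSz$ is smooth, and it is positive in $\Omega$ by the strong maximum principle. By (7) and (8), $\psi_h=S_hS_hz$ is uniformly bounded. For a $\Lambda$-stable scheme define
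$$\nu(f)=\sum_jw_jf(x_j)-\int_\Omega f\psi,\qquad w_j=\ell_j(\psi_h).$$
The measure $\nu$ is the same for all test problems. Since $\sum_{x_j\in T}|w_j|\lesssim|T|$, its total variation is $\lesssim1$.

**Lemma 3.1.** *Let $h$ be sufficiently small and $0\le\mu\le1$. Suppose that a solution of (9) for a test problem satisfies $\mathrm{err}+h^{p+1}\le\eta\le h^{5/2}$. Then*
$$\mu^{3/4}+|\nu(U_\mu(\lambda))|\lesssim\eta.$$

*Proof.* Put $e=\lambda_h-\lambda$, and let $I_h$ be the Lagrange interpolation. Sobolev embedding gives $\|\lambda_h-I_h\lambda\|_{L^6}\lesssim\eta/h\le h^{3/2}$. Inverse estimates yield a constant $c_1\ge1$ with
$$\|e\|_{L^\infty}\le c_1h,\qquad\|\nabla\lambda_h\|_{L^\infty}\lesssim1. \tag{12}$$

(i) *The barrier parameter.* Let $\mu>0$ and $\sigma=\min(\sqrt\mu,s_0)$. By (4) and (12), $|\nabla\log(1-u_h)|\lesssim\mu^{-1/2}$. So on the part $|s|<\sigma$ of a flow line, the supremum of $1-u_h$ is at most a constant $K\ge1$ times its infimum.

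On that line, $1-u=\max(-s,0)/\alpha$. If the supremum is at most $\sigma/(4\alpha)$, then $|u_h-u|\ge\sigma/(4\alpha)$ for $-\sigma<s<-\sigma/2$. Otherwise $|u_h-u|\ge\sigma/(4\alpha K)$ for $0<s<\sigma$. Integrating over $\Gamma$ gives $\eta^2\gtrsim\sigma^3$, which for small $h$ forces $\sigma=\sqrt\mu$. With (5) we obtain
$$\mu^{3/4}+\|U_\mu(\lambda)-u\|+\|u_h-U_\mu(\lambda)\|\lesssim\eta. \tag{13}$$
For $\mu=0$ this is immediate.

(ii) *The dual error up to the switching surface.* On $\Omega^-=\{\lambda\le\alpha-c_1h\}$, both $\lambda$ and $\lambda_h$ take values in $[-\alpha,\alpha]$. Lemma 2.1 and (13) give $\|e\|_{L^2(\Omega^-)}\lesssim\eta$. For fixed $c_2$, compare $e(x',s)$ with $e(x',s-(c_1+c_2)h)$ for $-c_1h<s\le c_2h$. This shows
$$\|e\|_{L^2(\{\lambda\le\alpha+c_2h\})}\lesssim\|e\|_{L^2(\Omega^-)}+h\|\nabla e\|\lesssim\eta. \tag{14}$$

(iii) *The values at the nodes.* We claim that
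$$\sum_T|T|\max_T|u_h-U_\mu(\lambda)|\lesssim\eta. \tag{15}$$
Put $s_T=\min_T\lambda-\alpha$. The elements with $s_T\le2c_1h$ lie in $\{\lambda\le\alpha+c_2h\}$ for a fixed $c_2$. On them we use $|u_h-U_\mu(\lambda)|\le|e|/\alpha$, the local inverse estimate for $\lambda_h-I_h\lambda$, and (14). They contribute $\lesssim\eta$.

On every other element, $\lambda$ and $\lambda_h$ are at least $\alpha+s_T/2$, and $\lambda-\alpha\lesssim s_T$. By (4) and (12), these elements contribute at most a constant times
$$\int_{\{\lambda>\alpha+2c_1h\}}\frac{h\mu}{(\lambda-\alpha)^2}\lesssim\mu\lesssim\eta.$$

(iv) *Duality.* Since $z$ is supported in $\Omega^-$, we have $|(e,z)|\lesssim\eta$. Now (10) with $f=u_h$ gives $|\langle Pu_h,\psi_h\rangle-(u,\psi)|\lesssim\eta$. By (15) and (13), both $u_h$ and $u$ may be replaced here by $U_\mu(\lambda)$. ∎

### 3.2 Integration of thin tents

Second differences of the test problems with respect to $a$ lead to the functions
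$$g_{\theta,t}(x)=\big(a\chi(x)-|\theta\cdot x-t|\big)_+,\qquad0<a\le a_0 .$$
The next lemma is a localized counterpart of the lower bound in [4]. It combines bumps on empty cubes [1] with Radon inversion, whose use for kinks appears, for example, in [10]. Finite propagation speed for the wave equation provides the localization.

**Lemma 3.2.** *Let $a=c_3N^{-1/d}$ with a sufficiently small constant $c_3$. For any $N$ nodes and any real weights $w_j$,*
$$\int_{|\theta|=1}\int_{-2r}^{2r}|\nu(g_{\theta,t})|^2\,dt\,d\theta\gtrsim a^{d+3}.$$

*Proof.* For small $c_3$, the ball $B_{r/2}$ contains $\sim a^{-d}$ disjoint open cubes of side $4a$, and at least $2N$ of them. Select those that contain no node. Fix $F_0\in C_c^\infty(B_1)$ with $F_0\ge0$, $F_0\neq0$. Let $F$ be the sum of the translates of $F_0(\cdot/a)$ to the centres of the selected cubes. Then $\int F\gtrsim1$, $\|F\|\lesssim1$, and $\|\nabla F\|\lesssim1/a$.

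Define
$$m_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat F(\sigma\theta)\,|\sigma|^{d-1}e^{i\sigma t}\,d\sigma .$$
Plancherel's theorem gives $\iint|m_\theta(t)|^2dt\,d\theta\sim\int|\hat F(\xi)|^2|\xi|^{d-1}d\xi\lesssim a^{1-d}$. For $A\ge0$ we have
$$\int_{\mathbb R}(A-|s-t|)_+e^{i\sigma t}dt=2e^{i\sigma s}\int_0^A\frac{\sin b\sigma}\sigma\,db .$$
Fourier inversion in polar coordinates therefore shows that
$$G(x):=\iint m_\theta(t)\,g_{\theta,t}(x)\,dt\,d\theta=2\int_0^{a\chi(x)}W(x,b)\,db,$$
where $\partial_b^2W=\Delta W$, $W(\cdot,0)=0$, and $\partial_bW(\cdot,0)=F$.

By the formulas of Poisson and Kirchhoff, $W(\cdot,b)$ is nonnegative, is supported within distance $b$ of $\operatorname{supp}F$, and has integral $b\int F$. Hence $G\ge0$, and $G$ vanishes outside the selected cubes, in particular at all nodes. Since $\chi=1$ on these cubes, $\int G=a^2\int F$.

Thus $|\nu(G)|=\int G\psi\gtrsim a^2$. As $g_{\theta,t}=0$ for $|t|>2r$, the Cauchy–Schwarz inequality in $(\theta,t)$ proves the claim. ∎

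**Theorem 3.3.** *For every $\Lambda$ there is $c>0$ with the following property. For all $h\le1$, all $\mu\in[0,1]$, and every $\Lambda$-stable scheme with $N$ nodes, there is $y_d\in\mathcal D(M_0)$ such that every solution of (9) satisfies*
$$\mathrm{err}+h^{p+1}\ge c\,\min\big(N^{-\beta/d},\,h^{5/2}\big).$$

*Proof.* We may assume that $h$ is small, since otherwise $h^{p+1}\gtrsim1$. Suppose that every test problem has a discrete solution with $\mathrm{err}+h^{p+1}\le\eta\le h^{5/2}$. It suffices to show $\eta\gtrsim N^{-\beta/d}$. Put
$$H_\mu=U_\mu(\lambda_{\theta,t,a})-2U_\mu(\lambda_{\theta,t,0})+U_\mu(\lambda_{\theta,t,-a}).$$
Lemma 3.1 gives $|\nu(H_\mu)|+\mu^{3/4}\lesssim\eta$.

Both $H_\mu$ and $H_0$ vanish outside $B_r$, and (11) shows that $H_0=-g_{\theta,t}/\alpha$. By (11) and (3), for every fixed $x$ and $\theta$ the norm of $H_\mu(x)-H_0(x)$ in $L^2(dt)$ is $\lesssim\mu^{3/4}$. Since $\nu$ has bounded variation, Minkowski's inequality yields
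$$\int_{-2r}^{2r}|\nu(g_{\theta,t})|^2\,dt\lesssim\eta^2\qquad\text{for all }\theta\text{ and }0<a\le a_0. \tag{16}$$
Lemma 3.2 completes the proof. ∎

Regularly arranged nodes, such as those of a Cartesian subgrid, obey a stronger bound.

**Corollary 3.4.** *Suppose that the nodes in $B_r$ lie on equidistant parallel hyperplanes with spacing $\tilde h\le h$. Then Theorem 3.3 holds with $\tilde h^2$ in place of $N^{-\beta/d}$.*

*Proof.* In (16), take $\theta$ normal to the hyperplanes and $a=\tilde h/4$. For a set of $t\in[-r/4,r/4]$ of measure $\gtrsim1$, the function $g_{\theta,t}$ vanishes at all nodes. For these $t$ we have $|\nu(g_{\theta,t})|=\int g_{\theta,t}\psi\gtrsim\tilde h^2$. ∎

## 4 A warped lattice rule

Corollary 3.4 exploits a kink running parallel to the layers of a lattice. A fixed smooth deformation of the lattice leaves the same difficulty, because a curved kink can follow the deformed layers. We therefore bend the lattice on many scales at once.

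Put $n=d-1$ and $I=[-M,M]^n$, where $M\in\mathbb N$. An *$M$-graph* is a map $X(s)=(s,g(s))$, up to a permutation of the coordinates, with $\|g\|_{C^{2,\gamma}(\mathbb R^n)}\le M$.

### 4.1 Construction of the warp

**Lemma 4.1.** *For given $M$ and $\varepsilon>0$ there is $J\in\mathbb N$ with the following property. For every sufficiently large integer $B$ and $\rho=B^{-J}$, there is a smooth map $\Psi:\mathbb R^d\to\mathbb R^d$ with*
$$|D\Psi-\mathrm{Id}|\le\tfrac12,\qquad|D^k\Psi|\le c_k\rho^{2-k}\quad(k\ge2), \tag{17}$$
*such that for all $M$-graphs $X$, all unit vectors $\theta$, and all $t\ge\rho$,*
$$\operatorname{meas}\{s\in I:|\nabla(\theta\cdot\Psi\circ X)(s)|\le t\}\lesssim\rho^{-\varepsilon}t^n. \tag{18}$$
*The constants are independent of $B$.*

*Proof.* Choose $J\geq2$ so large that $i=\lceil\log J/\log(1+\gamma)\rceil$ satisfies $2d(i+1)\le\varepsilon J$. Constants may depend on $J$. Put $\rho_j=B^{-j}$, and fix $\zeta\in C_c^\infty((-2,2)^d)$ with $\zeta=1$ on $[-1,1]^d$. Let $A_{j,m}$ be $d\times d$ matrices, all of whose entries are independent and uniform in $[-1,1]$. Define
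$$\Psi_l(x)=x+\sum_{j=1}^l\rho_j\sum_{m\in\mathbb Z^d}\zeta(x/\rho_j-m)\,A_{j,m}(x-\rho_jm),\qquad\Psi=\Psi_J .$$
The $k$-th derivatives of level $j$ are $\mathcal O(\rho_j^{2-k})$. Hence (17) holds for every outcome if $B$ is large.

Write $G=\nabla(\theta\cdot\Psi\circ X)$, $G_j=\nabla(\theta\cdot\Psi_j\circ X)$, and $\Sigma(t)=\{s\in I:|G(s)|\le t\}$. Whenever $g$ is bounded in $C^2(I)$, we have
$$|G-G_j|\lesssim\rho_{j+1},\qquad|DG_j|\lesssim1. \tag{19}$$
Moreover, $G(s)$ is a uniformly Lipschitz function of $(g(s),\nabla g(s),\theta)$.

(i) *One quadric.* Let $M'$ bound the coefficients of all second order Taylor polynomials of $M$-graphs at points of $I$. Call the graph of a polynomial of degree at most two, with coefficients bounded by $M'$, a *quadric*. Fix a quadric and a vector $\theta$.

Consider the nested partitions of $I$ into cubes of side $\rho_j$, $1\le j\le J$. All cubes of generation 1 are called *alive*. A cube of generation $j+1$ is alive if its parent is alive and $|G_j|\le K\rho_{j+1}$ at its centre. By (19), the constant $K$ can be chosen so that the alive cubes of generation $j$ cover $\Sigma(2\rho_j)$. These cubes, and their number $Z_j$, are determined by the matrices of levels below $j$. Condition on those matrices.

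At a given centre $s$, choose $m$ with $X(s)\in\rho_j(m+(-1,1)^d)$. Then $G_j(s)$ equals $\rho_jDX(s)^Tv$, where $v=A_{j,m}^T\theta$, plus a term independent of $A_{j,m}$. Some component of $\theta$ has modulus at least $d^{-1/2}$, so the bounded random vector $v$ has a bounded density. The same is then true of $DX^Tv=(v_1,\dots,v_n)+v_d\nabla g$.

A child of an alive cube is therefore alive with probability $\lesssim B^{-n}$. The number $Y_q$ of alive children of an alive cube $q$ satisfies
$$\mathbb E\,Y_q\lesssim1,\qquad 0\le Y_q\le B^n.$$

Split the cubes into $6^n$ classes according to their grid indices modulo 6. Within one class, the $Y_q$ depend on disjoint sets of matrices and are independent. Apply Hölder's inequality across the classes, as in [9], and use $e^x\le1+2x$ on $[0,1]$. This gives a constant $C\ge1$ with
$$\mathbb E\big[e^{\sigma Z_{j+1}}\mid\text{levels below }j\big]\le e^{C\sigma Z_j}\qquad\text{for }0\le\sigma\le(6B)^{-n}.$$
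Iterate this, starting from $\sigma=C^{-J}(6B)^{-n}$. Since $Z_1=(2MB)^n$, we get $\mathbb E\,e^{\sigma Z_j}\lesssim1$. Markov's inequality gives
$$\mathbb P(Z_j>B^d)\lesssim e^{-cB}.$$

(ii) *All quadrics.* Take a net of quadrics and unit vectors fine enough to approximate every $G$ within $\rho$, uniformly on $I$. Its cardinality is polynomial in $B$. For large $B$, there is thus an outcome with $Z_j\le B^d$ for every member of the net and every $j\le J$. Fix such an outcome.

For all quadrics and all $\theta$, the set $\Sigma(\rho_j)$ is now covered by $B^d$ cubes of side $\rho_j$. Subdividing once more shows that
$$\Sigma(t)\text{ is covered by }B^{2d}\text{ cubes of side }t,\qquad t\ge\rho. \tag{20}$$
For $t>\rho_1$ this follows by using all cubes of generation 1.

(iii) *All graphs.* For an $M$-graph and a vector $\theta$, let $\mathcal N(t)$ be the least number of cubes of side $t$ that cover $\Sigma(t)$. Let $\rho\le t\le1$ and $t_+=t^{1/(1+\gamma)}$. Cover $\Sigma(t)\subset\Sigma(t_+)$ by $\mathcal N(t_+)$ cubes of side $t_+$.

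On each of these cubes, $g$ differs in $C^1$ from a second order Taylor polynomial by $\mathcal O(t_+^{1+\gamma})=\mathcal O(t)$. So the part of $\Sigma(t)$ in this cube lies in the set $\Sigma(C't)$ of a quadric, with a constant $C'\geq 1$. By (20),
$$\mathcal N(t)\lesssim B^{2d}\mathcal N(t_+).$$
After $i$ such steps the argument is at least $\rho^{1/J}=1/B$, where $\mathcal N\le B^{2d}$. Hence $\mathcal N(t)\lesssim B^{2d(i+1)}\le\rho^{-\varepsilon}$. This proves (18) for $t\le1$, and the case $t>1$ is trivial. ∎

### 4.2 The integration error

Let $\mathcal F(M)$ be the set of continuous functions with compact support in $(-M,M)^d$ whose $H^3$ norm is at most 1 on each side of some $M$-graph.

Let $0<\varepsilon<1$ and let $\tau>0$ be small. Take $\Psi$ from Lemma 4.1 with $B=\lfloor\tau^{-(1-\varepsilon)/J}\rfloor$, so that $\tau^{1-\varepsilon}\le\rho\lesssim\tau^{1-\varepsilon}$.

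**Lemma 4.2.** *For $f\in\mathcal F(M)$, $|\theta|=1$, and $\omega\ge1/\tau$,*
$$\Big|\int f\,e^{i\omega\theta\cdot\Psi}dx\Big|\lesssim\tau^{-2\varepsilon}\omega^{-2}\big(\omega^{-n/2}+\rho^n\big).$$

*Proof.* Put $\varphi=\theta\cdot\Psi$ and $E=e^{i\omega\varphi}$. Note that $|\nabla\varphi|\ge1/2$ and $\omega\rho\ge\omega^\varepsilon$.

(i) *An approximate inverse of the Laplacian.* Say that a smooth function $b$ has *size* $\sigma$ if $|D^kb|\le c_k\sigma\rho^{-k}$ for all $k\ge0$. We have $\Delta(bE)=-\omega^2|\nabla\varphi|^2(b-\mathcal Tb)E$, where
$$\mathcal Tb=|\nabla\varphi|^{-2}\big(i\omega^{-1}(2\nabla\varphi\cdot\nabla b+b\Delta\varphi)+\omega^{-2}\Delta b\big).$$
By (17), $\mathcal T$ reduces the size by the factor $\omega\rho$. Given $q$ of size 1, put $b=\sum_{0\le l<K}\mathcal T^l(q|\nabla\varphi|^{-2})$ with $K=\lceil3/\varepsilon\rceil$. Then $b$ has size 1 and
$$qE=-\omega^{-2}\Delta(bE)+\mathcal O(\omega^{-3}). \tag{21}$$
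For $q=1$ we have in addition $b=|\nabla\varphi|^{-2}+\mathcal O(\omega^{-1})$, because the gradient of $|\nabla\varphi|^{-2}$ also has size 1.

(ii) *Reduction to the graph.* Extend the two pieces of $f$ to functions $f^\pm\in H^3(\mathbb R^d)\subset C^{1,1/2}$ of norm $\lesssim1$, using Stein's extension theorem [18]. For smooth $\phi$, Green's formula gives
$$\int f\Delta\phi=\int f_0\phi+\int_IA\,(\phi\circ X)\,ds .$$
Here $f_0=\Delta f^\pm$ on the two sides, and $A=\big((\nabla f^+-\nabla f^-)\circ X\big)\cdot(-\nabla g,1)$. By the trace theorem, $f_0$ is bounded in $BV$ and $A$ is bounded in $H^1_0(I)\cap L^\infty$.

Take $b$ from (21) for $q=1$. Applying (21) again with $q=b$, and integrating by parts once, shows that $|\int f_0bE|\lesssim\omega^{-1}$. Consequently
$$\int fE=-\omega^{-2}\int_I\tilde A\,(E\circ X)\,ds+\mathcal O(\omega^{-3}), \tag{22}$$
where $\tilde A=A\,(|\nabla\varphi|^{-2}\circ X)$ is bounded in $H^1_0(I)\cap L^\infty$.

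(iii) *The integral over the graph.* Put $G=\nabla(\varphi\circ X)$ and $t_0=\max(\rho,\omega^{-1/2})$. Then
$$E\circ X=\frac{t_0^2\,(E\circ X)+(i\omega)^{-1}G\cdot\nabla(E\circ X)}{t_0^2+|G|^2}.$$
Integrate the second term by parts. Since $G$ and $DG$ are bounded, the integral over $I$ in (22) is bounded by a constant times
$$\int_I\frac{t_0^2+\omega^{-1}}{t_0^2+|G|^2}+\frac1\omega\int_I\frac{|\nabla\tilde A|}{(t_0^2+|G|^2)^{1/2}}\ \lesssim\ t_0^2\int_I\frac{ds}{t_0^2+|G|^2}.$$
Decompose dyadically in $|G|$ and use (18). As $n\le2$, the right hand side is $\lesssim\rho^{-\varepsilon}|\log\rho|\,t_0^n$. The remainder $\omega^{-3}$ in (22) is at most $\omega^{-2-n/2}$. ∎

We now apply smoothing and Poisson summation, as in classical lattice point problems [8].

**Theorem 4.3.** *Let $d\in\{2,3\}$, $M\in\mathbb N$, and $\varepsilon>0$. For every $\tau\in(0,1]$ there is a rule $Qf=\sum_mw_mf(x_m)$, with nodes at mutual distance at least $2\tau/3$ and weights $0<w_m\le(2\tau)^d$, such that*
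$$\Big|Qf-\int f\Big|\lesssim\tau^{\beta-\varepsilon}\qquad\text{for all }f\in\mathcal F(M).$$

*Proof.* It suffices to treat small $\tau$ and $\varepsilon$. Choose $\Psi$ as above, with $M+1$ in place of $M$. By (17) it is a diffeomorphism of $\mathbb R^d$. The nodes and weights
$$x_m=\Psi^{-1}(\tau m),\qquad w_m=\tau^d/\det D\Psi(x_m),\qquad m\in\mathbb Z^d,$$
satisfy the stated bounds.

Let $f_\delta$ be the convolution of $f$ with an even nonnegative mollifier of radius $\delta=\tau^2$. Then $\int f_\delta=\int f$, and $|f-f_\delta|\lesssim\delta$ everywhere. At distance greater than $\delta$ from the graph we have $|f-f_\delta|\lesssim\delta^{3/2}$, since $f^\pm\in C^{1,1/2}$. The nodes within distance $\delta$ of the graph have total weight $\lesssim\tau$. Hence
$$|Qf-Qf_\delta|\lesssim\delta\tau+\delta^{3/2}\lesssim\tau^3.$$

Poisson summation and a change of variables give
$$Qf_\delta-\int f_\delta=\sum_{k\in\mathbb Z^d\setminus\{0\}}\int f_\delta\,e^{2\pi ik\cdot\Psi/\tau}\,dx .$$
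Put $K=\tau^{-1-\varepsilon}$. Integrating by parts $l$ times, using (17) and $\delta\le\rho$, bounds the $k$-th term by $c_l(|k|\tau)^{-l}$. For $|k|>K$ we have $|k|\tau\ge|k|^{\varepsilon/(1+\varepsilon)}$. With $l$ large, these terms therefore sum to $\mathcal O(\tau^3)$.

The function $f_\delta$ is an average of translates of $f$, all of which lie in $\mathcal F(M+1)$. Lemma 4.2 with $\omega=2\pi|k|/\tau$ thus bounds the remaining terms by a constant times
$$\tau^{-2\varepsilon}\sum_{0<|k|\le K}\Big(\frac{\tau^\beta}{|k|^\beta}+\frac{\tau^2\rho^n}{|k|^2}\Big)\lesssim\tau^{-2\varepsilon}\big(\tau^\beta+\tau^2\rho^nK^{d-2}\big)\log K\lesssim\tau^{\beta-6\varepsilon}.$$
Here we used $d\le\beta\le3$ and $\tau^2\rho^nK^{d-2}\lesssim\tau^{3-3\varepsilon}$. Renaming $\varepsilon$ completes the proof. ∎

## 5 Error estimate and node counts

Discard the nodes of $Q$ outside $\Omega$ and put $\langle Pf,\phi\rangle=Q(f\phi)$. This scheme has $N\lesssim\tau^{-d}$ nodes. For $\tau\le h$ it is $\Lambda$-stable with $\Lambda$ depending only on the mesh regularity, and $Q(f^2)\lesssim|f|_h^2$.

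**Theorem 5.1.** *Let $M$ and $\varepsilon>0$ be given. For $0<\tau\le h$ there is a stable cubature scheme with positive weights and $\mathcal O(\tau^{-d})$ nodes with the following property. For all $y_d\in\mathcal D(M)$ and $\mu\in[0,1]$, the system (9) has exactly one solution, and*
$$\mathrm{err}+\|\lambda_h-\lambda\|\lesssim h^{p+1}+\mu^{3/4}+\tau^{\beta-\varepsilon}.$$

*Proof.* Denote the right hand side by $\eta$.

(i) *Consistency.* Let $\phi\in H^3(\Omega)$. Since $u=0$ on $\partial\Omega$, the extension of $u\phi$ by zero is continuous. By Lemma 2.2 and the algebra property of $H^3$, it is piecewise $H^3$ with respect to the surfaces $\partial\Omega$ and $\{\lambda=\pm\alpha\}$.

Use a partition of unity on a fixed small scale. Each piece then meets at most one of these surfaces, which coincides there with an $M_1$-graph. The number $M_1$ is independent of $y_d\in\mathcal D(M)$, and we take it so large that $\bar\Omega\subset(-M_1,M_1)^d$. Choosing $Q$ from Theorem 4.3 for $M_1$, we obtain
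$$|Q(u\phi)-(u,\phi)|\lesssim\tau^{\beta-\varepsilon}\|\phi\|_{H^3}. \tag{23}$$

By (5) and the separation of the nodes, those in $\{||\lambda|-\alpha|\le s\}$ have total weight $\lesssim s+\tau$. A dyadic decomposition, (3), and Young's inequality give, for $\mu>0$,
$$Q|U_\mu(\lambda)-u|\lesssim\sqrt\mu\,\tau+\mu(1+|\log\mu|)\lesssim\mu^{3/4}+\tau^3. \tag{24}$$
For $\mu=0$ the left hand side vanishes.

(ii) *A comparison function.* Put $\tilde y=S_hPU_\mu(\lambda)$ and $\tilde\lambda=S_h(y_d-\tilde y)$. For $\|z\|=1$ let $\phi=SSz$ and $\phi_h=S_hS_hz$. Then $\|\phi\|_{H^4}\lesssim1$, and (7) and (8) give $Q|\phi-\phi_h|\lesssim h^{p+1}$. Inserting this, (23), and (24) into (10) yields $|(\tilde\lambda-\lambda,z)|\lesssim\eta$. With (7) we conclude that
$$\|\tilde\lambda-\lambda\|+|\tilde\lambda-\lambda|_h\lesssim\eta.$$

(iii) *Stability.* We use monotonicity, as in [7, 19]. For $v=U_\mu(\lambda_h)-U_\mu(\lambda)$, Lemma 2.1 gives $v(\lambda_h-\lambda)\ge\alpha v^2$ pointwise. We also have $y_h-\tilde y=S_hPv$ and $\lambda_h-\tilde\lambda=-S_h(y_h-\tilde y)$. Since the weights are positive,
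$$\|y_h-\tilde y\|^2=-Q\big(v(\lambda_h-\tilde\lambda)\big)\le Q\big(-\alpha v^2+|v|\,|\lambda-\tilde\lambda|\big)\le\frac{Q\big((\lambda-\tilde\lambda)^2\big)}{4\alpha}\lesssim\eta^2 .$$
Hence $\|\lambda_h-\lambda\|\lesssim\eta$. The $H^1$ estimate follows from (7), and the control estimate from Lemma 2.1 and (5). For two solutions of (9), the same identity gives $\|y_h-y_h'\|^2\le0$, which proves uniqueness. ∎

**Corollary 5.2.** *Let $M\ge M_0$ and $\varepsilon>0$. Consider uniformly stable schemes and errors that are uniform over $\mathcal D(M)$, as $h\to0$.*

*(a) If $\mathrm{err}\lesssim h^{p+1}$, then $N\gtrsim h^{-2d(p+1)/(d+3)}$ and $\mu\lesssim h^{4(p+1)/3}$.*

*(b) There are schemes with $N\lesssim h^{-2d(p+1)/(d+3)-\varepsilon}$ that give $\mathrm{err}\lesssim h^{p+1}$ whenever $\mu\lesssim h^{4(p+1)/3}$.*

*(c) There are schemes with $N\lesssim h^{-d}$ that give $\mathrm{err}\lesssim h^{\beta-\varepsilon}$ whenever $\mu\lesssim h^{4\beta/3}$. If $\beta<p+1$, no schemes with $N\lesssim h^{-d}$ give $\mathrm{err}=o(h^\beta)$, for any choice of $\mu\in[0,1]$.*

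*Proof.* Part (a) follows from Theorem 3.3 and Lemma 3.1, because $p+1>5/2$. The negative part of (c) also follows from Theorem 3.3. For (b), apply Theorem 5.1 with a sufficiently small $\varepsilon'$ and $\tau=h^{(p+1)/(\beta-\varepsilon')}$. For the positive part of (c), take $\tau=h$. ∎

The table lists the node counts for full order $h^{p+1}$. The Cartesian column is the lower bound from Corollary 3.4. The last column is necessary, and it is sufficient up to a factor $h^{-\varepsilon}$.

| $d$ | $p$ | finite element unknowns | Cartesian subgrid, at least | best fixed nodes |
|---|---|---|---|---|
| 2 | 2 | $h^{-2}$ | $h^{-3}$ | $h^{-12/5}$ |
| 2 | 3 | $h^{-2}$ | $h^{-4}$ | $h^{-16/5}$ |
| 3 | 2 | $h^{-3}$ | $h^{-9/2}$ | $h^{-3}$ |
| 3 | 3 | $h^{-3}$ | $h^{-6}$ | $h^{-4}$ |

**Remark 5.3.** For $\mu=0$ and positive weights, (9) is the optimality system of a box constrained quadratic program in the $N$ values $u_h(x_j)$. The function $u_h=U_0(\lambda_h)$ is then the postprocessed control in the sense of [12]. Corollary 5.2(c) thus provides a discretization with $\mathcal O(h^{-d})$ unknowns, fixed in advance, whose order exceeds two.

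## Conclusion

For transversal problems and stable linear integration at fixed nodes, the number of control evaluations needed for full order grows with exponent $2d(p+1)/(d+3)$. Smoothing by the barrier does not lower this exponent, and a warped lattice comes arbitrarily close to it. Whether the factor $h^{-\varepsilon}$ can be removed remains open. The construction is asymptotic, with constants that grow as $\varepsilon\to0$, and it has not been tested numerically. The lower bound does not apply to nodes chosen from the current dual variable, so it gives a quantitative reason for the adaptive integration suggested in [19, Remark 4.7].
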